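# On the Largest Tiles for Pseudo-Data Imputation in High-Dimensional Local Linear Regression

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

A local linear smoother can be protected against sparse design by tiling the design space and putting a pseudo design point into every empty tile. We ask how large the tiles may be if the fit is to be well defined in every spherical kernel window, whatever the design. For connected tiles in $\mathbb R^k$ we find the exact exponential rate, as $k\to\infty$, of the least possible ratio of window volume to smallest tile volume. Among lattice tilings the ratio is $\{1+\sqrt2+o(1)\}^k$. Among all tilings it is $\{R_*+o(1)\}^k$, where $R_*=(\psi^2+3\psi)^{1/2}=2.3935\ldots$ and $\psi$ is the real root of $\psi^3=\psi+1$. Thus in high dimensions every lattice tiling loses an exponential factor. The optimal rate is attained by convex tiles of equal volume, obtained by cutting each Voronoi cell of a suitable lattice into three parallel slices in a randomly chosen direction.

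*Keywords:* Curse of Dimensionality; Imputation; Lattice Covering; Pseudo Data; Santaló Inequality; Sparse Design; Tiling; Young's Inequality.

## 1. INTRODUCTION

A local linear estimator with a compactly supported kernel breaks down when the design points in the kernel window lie on a hyperplane, and is unstable when they nearly do. Remedies include ridging (Seifert and Gasser 1996), adding interpolated data (Hall and Turlach 1997), and declining to estimate where the design density is low (Taylor and Einbeck 2013).

For bivariate design, Hall, Seifert and Turlach (2001) proposed a particularly simple remedy. One fixes a tiling and gives each empty tile a pseudo design point. If the tiles are small enough, every window then contains a nondegenerate triangle. Large tiles are less often empty, so those authors sought the largest tiles with this property. They computed the critical size of squares, two brick patterns and regular hexagons. They reported hexagons to be optimal, with squares not far behind, and noted that the rule extends to $k$ predictors by using a lattice of cells such as cubes.

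This suggests that in $k$ dimensions one should use the roundest available lattice cell. In the present paper we ask how large such a cell can be, and whether a lattice is the right choice at all. We measure a tiling by the ratio $N$ of window volume to smallest tile volume, and assume throughout that tiles are connected.

Among lattice tilings, round cells do give the best exponential rate, which is $N^{1/k}\to1+\sqrt2$. Cubes need at least $4.62^k$ tiles per window for large $k$. However, the best lattice rate can be beaten by cutting each cell into three slices of equal volume, provided the direction of the cuts varies from cell to cell. This achieves $N^{1/k}\to R_*=2.3935\ldots$, and we prove that no tiling has a better rate. Any exponential gain over $1+\sqrt2$ requires exponentially many tiles that are not translates of one another.

The closest earlier results we know are the four planar calculations just mentioned. We know of no previous bound valid for all tile shapes, and no previous determination of the dependence on $k$. Other extremal problems for tilings arise in the theory of rounding. Kindler, O'Donnell, Rao and Wigderson (2008) constructed lattice tiles whose surface area has the order of that of a ball. Dunkelman *et al.* (2020) bounded the separation of like-coloured tiles by means of the Brunn–Minkowski inequality. In our problem a direct use of that inequality gives only $N\ge2^k$, which is the correct rate for local *constant* fitting.

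Our lower bounds use instead the functional Santaló inequality (Artstein-Avidan, Klartag and Milman 2004; Lehec 2009) and the sharp form of Young's convolution inequality (Beckner 1975; Brascamp and Lieb 1976). Our constructions start from the smooth lattice coverings of Ordentlich, Regev and Weiss (2023). They also use random choice followed by a net argument, a device familiar from covering theory (e.g. Erdős and Rogers 1962).

Section 2 formulates the problem and describes three tiling rules, which are compared in Section 3. The theorems are stated in Section 4 and proved in two appendices.

## 2. METHODOLOGY

### 2.1. Model and Admissible Tilings

Let $k\ge2$. Write $|\cdot|$ for volume, $B(x,R)$ for the closed ball with centre $x$ and radius $R$, and $\omega_k=|B(0,1)|$. Given data $(X_i,Y_i)\in\mathbb R^k\times\mathbb R$, the local linear estimator at $x$ is the intercept $\beta_0$ obtained by minimising
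$$\sum_i\{Y_i-\beta_0-\langle\beta_1,X_i-x\rangle\}^2K(\|X_i-x\|/h).$$
Suppose the kernel weights are nonnegative, and bounded away from zero on the window $B(x,R)$. By the Cauchy–Binet formula, the determinant of the normal equations is bounded away from zero if the window contains a simplex of design points whose volume is bounded away from zero.

By a *tiling* we mean a locally finite cover of $\mathbb R^k$ by compact connected sets, called tiles, which overlap only in null sets and whose volumes have infimum $v>0$. Tiles need not be convex or congruent. A *lattice tiling* consists of the translates of one tile by the vectors of a lattice.

After imputation every tile contains a design point, but we have no control over the position of a real design point within its tile. We therefore call a tiling *admissible for radius $R$* if there is an $A>0$ with the following property:

> whenever a set $\mathcal X$ meets every tile, each ball of radius $R$ contains $k+1$ points of $\mathcal X$ spanning a simplex of volume at least $AR^k$.

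This is the $k$-variate form of condition (2.3) of Hall, Seifert and Turlach (2001), required for all designs. The *cost* of the tiling at radius $R$ is the scale-free quantity
$$N=\omega_kR^k/v .$$

To interpret $N$, suppose all tiles have volume $v$ and the design is a homogeneous Poisson process with a mean of $\mu$ points per window. Each tile is empty with probability $e^{-\mu/N}$. The ratio of the densities of pseudo and real design points is therefore
$$(N/\mu)\,e^{-\mu/N}. \tag{2.1}$$
Pseudo data are negligible precisely when $\mu$ is much larger than $N$. For unequal tiles, $N$ plays the same role for the tiles most likely to be empty.

Admissibility is governed by the half-balls
$$H(x,u)=\{t\in B(x,R):\langle t-x,u\rangle\ge0\},\qquad\|u\|=1 .$$

**Lemma 2.1.** *(a) If a tiling is admissible for radius $R$, then for every $x$ and unit vector $u$ some tile lies in $B(x,R)$ and misses the hyperplane $x+u^\perp$. That tile lies in $H(x,u)$ or in $H(x,-u)$.*

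*(b) Let $\epsilon>0$. If every set $\{t\in B(x,R):\langle t-x,u\rangle\ge\epsilon\}$ with $\|u\|=1$ contains a tile, then the tiling is admissible for radius $R$.*

*Proof.* If the first assertion of (a) fails, choose from each tile a point that is outside the ball or on the hyperplane. All chosen points in the ball then lie on one hyperplane, contradicting admissibility. The second assertion follows from connectedness.

In (b), the set $\mathcal X\cap B(x,R)$ has width at least $2\epsilon$ in every direction. We may therefore pick $k+1$ of its points in turn, each at distance at least $\epsilon$ from the affine hull of its predecessors. They span a simplex of volume at least $\epsilon^k/k!$. ∎

Under (b), the point $x$ also lies in the convex hull of the design points in its window. This is the geometric property behind the explicit variance bound in Theorem 4.1 of Hall, Seifert and Turlach (2001). Both of our constructions satisfy (b).

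### 2.2. Tiling Rules

*Rule 1: Cubic grid.* Use congruent cubes centred at the points of a multiple of $\mathbb Z^k$.

*Rule 2: Voronoi cells.* Take a lattice $\Lambda$ with Voronoi cell $V$, and use the tiles $z+V$ for $z\in\Lambda$. Regular hexagons are the planar prototype.

*Rule 3: Sliced Voronoi cells.* Assign a unit vector $a_z$ to each $z\in\Lambda$. Cut $z+V$ into three pieces of equal volume by two hyperplanes perpendicular to $a_z$. The tiles are convex polytopes of equal volume.

Informally, a good Voronoi cell behaves like a ball, say of radius 1. To clear a hyperplane through $x$, its centre must be at height 1 above the hyperplane. To be sure of finding a lattice point at that height we must allow a sideways displacement of 1. The centre is then at distance $\sqrt2$ from $x$, so the window needs radius $1+\sqrt2$.

In high dimensions the middle third of such a cell is almost flat. If suitably tilted, it fits into a smaller half-ball. A suitable tilt is exponentially unlikely, but a slightly larger sideways displacement offers exponentially many cells to choose from. Rule 3 exploits this trade-off.

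## 3. NUMERICAL COMPARISON

Table 3.1 sets the planar costs, computed from the edge lengths given by Hall, Seifert and Turlach (2001), beside the rates proved below.

**Table 3.1:** Least cost of admissible tilings.

| Tiling type | $N$ for $k=2$ | $N^{1/k}$ as $k\to\infty$ |
|---|---|---|
| Cubic grid | 15.7 | at least $4.62$ |
| Best lattice tiling | at most 13.3 (hexagons) | $2.4142\ldots$ (Rule 2) |
| Best tiling | at most 13.3 (hexagons) | $2.3935\ldots$ (Rule 3) |

The modest disadvantage of squares in the plane grows to a factor exceeding $1.9^k$. The advantage of the best tiling over the best lattice tiling is about $1.0086^k$, up to subexponential factors. It shows that lattices are not optimal in high dimensions, but we make no claim that it is useful for moderate $k$. Nor do our results decide whether hexagons are best among all tilings of the plane.

## 4. THEORETICAL PROPERTIES

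Let $\psi=1.3247\ldots$ be the real root of $\psi^3=\psi+1$, and put $R_*=(\psi^2+3\psi)^{1/2}$. Our lower bounds hold in every dimension $k\ge2$.

**Theorem 4.1.** *Suppose a tiling of $\mathbb R^k$ by connected tiles, as defined in Section 2.1, is admissible for radius $R$ and has cost $N$.*

*(a) In all cases, $N>R_*^k/(5k)$.*

*(b) If every tile is a translate of one of $m$ sets, then $N>(1+\sqrt2)^k/(17km)$.*

*(c) For the cubic grid, $N>(5\pi e/2)^{k/2}/(2\sqrt k)$.*

Part (a), and part (b) with $m=1$, are sharp up to subexponential factors.

**Theorem 4.2.** *There is an absolute constant $C$ such that, for all sufficiently large $k$, some lattice $\Lambda\subset\mathbb R^k$ has the following properties.*

*(a) Rule 2 gives a tiling that is admissible for a radius at which*
$$N\le(1+\sqrt2)^k\exp(C\sqrt k).$$

*(b) For some periodic choice of the directions $a_z$, Rule 3 gives a tiling that is admissible for a radius at which*
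$$N\le R_*^k\exp(C\sqrt k\,\log k).$$

Let $N_k$ be the infimum of the cost over all admissible tilings of $\mathbb R^k$, and $N_k^{\rm lat}$ the infimum over admissible lattice tilings. The two theorems give our main result.

**Corollary 4.3.** *For connected tiles,*
$$\lim_{k\to\infty}N_k^{1/k}=R_*\;<\;1+\sqrt2=\lim_{k\to\infty}(N_k^{\rm lat})^{1/k}.$$
*Both limits are unchanged if the tiles are required to be convex and of equal volume.*

By Theorem 4.1(b), tilings that attain the rate $R_*$ must have at least $1.008^k$ translation classes of tiles for large $k$.

Formula (2.1) turns the two rates into sample size thresholds. Suppose the Poisson design has $\mu=c^k$ points per window, and consider admissible tilings by tiles of equal volume. If $c>R_*$, the tiling can be chosen so that the ratio of pseudo to real data tends to zero. If $c<R_*$, the ratio tends to infinity for every choice. For lattice tilings the same is true with threshold $1+\sqrt2$.

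For comparison, local constant fitting requires only that each window contain a tile. The set $E$ of centres of windows containing a tile $T$ satisfies $T-E\subset B(0,R)$. If $E$ is nonempty, the Brunn–Minkowski inequality gives $|E|^{1/k}+v^{1/k}\le\omega_k^{1/k}R$. The counting argument of Lemma A.1 shows that $\sup_T|E|\ge v$, so $N\ge2^k$. The Voronoi cells of Lemma B.1, with $R=2$, achieve $N=k^42^k$. Fitting a slope thus raises the optimal rate from $2$ to $R_*$.

## Appendix A: Proof of Theorem 4.1

### A.1. Preliminaries

Let $\sigma$ be the uniform probability measure on the unit sphere. Define $\gamma_k$ by
$$\gamma_k\omega_k=(2\pi e/k)^{k/2}.$$
Stirling's formula gives $\pi k\le\gamma_k^2\le\pi ke^{1/(3k)}\le4k$.

We use two published inequalities.

*Functional Santaló inequality* (Lehec 2009, Theorem 2). Let $f,g\ge0$ be Borel functions on $\mathbb R^k$ with $f(t)g(y)\le e^{-\langle t,y\rangle}$ for all $t,y$. If $f$ has its barycentre at the origin, then $\int f\int g\le(2\pi)^k$.

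*Sharp Young inequality* (Beckner 1975; Brascamp and Lieb 1976). Let $c_1,c_2,c_3\in(0,1)$ have sum 2, and let $f_1,f_2,f_3\ge0$ be integrable on $\mathbb R^k$. Then
$$\iint f_1(y)^{c_1}f_2(w)^{c_2}f_3(y+w)^{c_3}\,dy\,dw\le D^{k/2}\prod_i\Big(\int f_i\Big)^{c_i},\qquad D=\prod_i\frac{(1-c_i)^{1-c_i}}{c_i^{c_i}}. \tag{A.1}$$

For a tile $T$, put $E(T,u)=\{x:T\subset H(x,u)\}$.

**Lemma A.1.** *If the tiling is admissible and $G=-G$ is a Borel subset of the unit sphere, then*
$$\sigma(G)\,v\le2\sup_T\int_G|E(T,u)|\,d\sigma(u).$$

*Proof.* Fix $L>0$. By Lemma 2.1(a), for each $u$ the ball $B(0,L)$ is covered by the sets $E(T,u)\cup E(T,-u)$ with $T\subset B(0,L+R)$. There are at most $\omega_k(L+R)^k/v$ such tiles. Take volumes, integrate over $G$, divide by $\omega_kL^k$ and let $L\to\infty$. ∎

The next lemma chooses a centre for a tile of arbitrary shape. The centre is the barycentre of the part of the tile lying at distance at least 1 from it.

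**Lemma A.2.** *Suppose $v>\omega_k$, and put $\theta=4k\omega_k/(v-\omega_k)$. For each tile $T$ there are a point $o$ and a continuous function $p$, positively homogeneous of degree one and positive away from the origin, such that*
$$\int\exp\{k-kp(y)/b\}\,dy\le\theta\,\omega_kb^k\qquad\text{for all }b>0. \tag{A.2}$$
*Moreover, if $x\in E(T,u)$ and $y=o-x$, then*
$$1+2p(y)+\|y\|^2\le R^2\qquad\text{and}\qquad\langle y,u\rangle\ge p(-u). \tag{A.3}$$
*Translates of $T$ may be given the same function $p$.*

*Proof.* Let $o$ minimise the continuous, coercive function
$$z\mapsto\int_T\max(\|t-z\|^2,1)\,dt,$$
and put $T'=\{t\in T:\|t-o\|\ge1\}$. Then $|T'|\ge v-\omega_k>0$. Spheres are null sets, so we may differentiate under the integral sign, obtaining $\int_{T'}(t-o)\,dt=0$.

Define $p(y)=\max_{t\in T'}\langle t-o,y\rangle$. This is positive for $y\ne0$, because $T'$ has positive volume and barycentre $o$. Apply the Santaló inequality to the indicator of $T'-o$ and to $e^{-p}$. It gives $\int e^{-p}\le(2\pi)^k/|T'|$. By homogeneity, the left side of (A.2) is at most
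$$(2\pi e/k)^kb^k/|T'|=\gamma_k^2\omega_k^2b^k/|T'|\le\theta\omega_kb^k .$$

If $x\in E(T,u)$, every $t\in T'$ satisfies
$$R^2\ge\|(t-o)+y\|^2\ge1+2\langle t-o,y\rangle+\|y\|^2,\qquad\langle y,u\rangle\ge\langle t-o,-u\rangle .$$
Maximising over $t$ in each inequality gives (A.3). For the last assertion, translate $o$ along with $T$. ∎

Finally, put $s=(\psi+\psi^{-1})^{1/2}$. The equation $\psi^3=\psi+1$ gives
$$\psi^2-1=\psi^{-1},\qquad\psi-\psi^{-1}=\psi^{-2},\qquad\psi-1=\psi^{-4},$$
and hence
$$s^2=\psi^2+\psi-1=\psi^4-1=\psi^2+\psi^{-4}. \tag{A.4}$$

### A.2. Proof of Part (a)

Rescale so that $R=R_*$. We must show that $v<5k\omega_k$. Suppose not. Then $\theta\le1$.

Fix a tile $T$, take $o$ and $p$ from Lemma A.2, and let
$$S=\{(y,w):0<\|w\|\le s,\ \ o-y\in E(T,-w/\|w\|)\}\subset\mathbb R^{2k}.$$
Using polar coordinates for $w$,
$$|S|=\omega_ks^k\int|E(T,u)|\,d\sigma(u). \tag{A.5}$$

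On $S$, (A.3) gives $2p(y)+\|y\|^2\le R_*^2-1$ and $2p(w)+2\langle y,w\rangle\le0$. Adding these to $\|w\|^2\le s^2$, we obtain
$$2p(y)+2p(w)+\|y+w\|^2\le R_*^2-1+s^2=4\psi+2\psi^{-1}. \tag{A.6}$$

Take $c_1=c_2=\psi/s^2$ and $c_3=2/(\psi s^2)$. These lie in $(0,1)$ and have sum 2. Put
$$f_1(y)=f_2(y)=\exp\{k-kp(y)/\psi\},\qquad f_3(y)=\exp\{k/2-k\psi\|y\|^2/4\}.$$
The logarithm of the integrand in (A.1) is then
$$\frac{k}{2s^2}\big\{4\psi+2\psi^{-1}-2p(y)-2p(w)-\|y+w\|^2\big\},$$
which is nonnegative on $S$ by (A.6). From (A.2) we have $\int f_1\le\omega_k\psi^k$, and direct integration gives $\int f_3=\gamma_k\omega_k(2/\psi)^{k/2}$. Hence
$$|S|\le\gamma_k^{c_3}\,\omega_k^2\,\big\{D\,\psi^{4c_1}(2/\psi)^{c_3}\big\}^{k/2}.$$

Now $1-c_1=\psi^{-1}/s^2$ and $1-c_3=\psi^{-2}/s^2$. Since $\sum(1-c_i)=1$ and $\sum c_i=2$,
$$D=s^2\,\psi^{-2(1-c_1)}\,\psi^{-2(1-c_3)}\,\psi^{-2c_1}\,(2/\psi)^{-c_3}=s^2\,\psi^{-4c_1}(2/\psi)^{-c_3}.$$
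Therefore $|S|\le\gamma_k\omega_k^2s^k$. By (A.5), every tile satisfies $\int|E(T,u)|\,d\sigma\le\gamma_k\omega_k$. Lemma A.1, with $G$ the whole sphere, now gives $v\le4\sqrt k\,\omega_k$. This contradicts $v\ge5k\omega_k$. ∎

### A.3. Proof of Part (b)

Rescale so that $R=1+\sqrt2$, and suppose that $v\ge17km\,\omega_k$. Then $\theta\le1/(4m)$.

Lemma A.2 supplies at most $m$ different functions $p$. For each of them, polar coordinates and (A.2) with $b=k$ give
$$\sigma\{p<1\}\le\int p^{-k}\,d\sigma=\frac{1}{k!\,\omega_k}\int e^{-p}\le\frac{\theta\,(k/e)^k}{k!}\le\theta .$$
Let $G$ be the set of unit vectors $u$ with $p(u)\ge1$ and $p(-u)\ge1$ for all these functions. Then $\sigma(G)\ge1-2m\theta\ge\frac12$.

For any tile, (A.3) and Fubini's theorem give
$$\int_G|E(T,u)|\,d\sigma(u)\le\int_Qq(y)\,dy,$$
where
$$q(y)=\sigma\{u:\langle y,u\rangle\ge1\},\qquad Q=\{y:\|y\|^2-2\le2\sqrt2-2p(y)\}.$$

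We use a standard estimate for caps (e.g. Ball 1997, Lecture 2). If $a$ is a unit vector and $0\le\tau\le2^{-1/2}$, then
$$\sigma\{u:\langle u,a\rangle\ge\tau\}\le(1-\tau^2)^{k/2}.$$
Indeed, the ball $B(\tau a,\sqrt{1-\tau^2})$ contains both the cap and the origin, and so contains the cone joining them.

For $\|y\|\le\sqrt2$ it follows that $q(y)\le2^{-k/2}$. This region therefore contributes at most $\omega_k$ to $\int_Qq$.

For $y\in Q$ with $\|y\|>\sqrt2$,
$$q(y)\le2^{-k/2}\Big(1+\frac{\|y\|^2-2}{\|y\|^2}\Big)^{k/2}\le2^{-k/2}\exp\Big\{\frac{k(\|y\|^2-2)}{2\sqrt2}\Big\}\le2^{-k/2}\exp\Big\{k-\frac{kp(y)}{\sqrt2}\Big\}.$$
By (A.2) with $b=\sqrt2$, this region contributes at most $\theta\omega_k$.

Lemma A.1 now yields $v\le4(1+\theta)\omega_k\le5\omega_k$, a contradiction. ∎

### A.4. Proof of Part (c)

Rescale so that the tiles are unit cubes centred at the points $j\in\mathbb Z^k$. Apply Lemma 2.1(a) with $x=0$ and the hyperplane $\sum t_i=0$. A cube missing this hyperplane has $|\sum j_i|>k/2$. The squared norm of its farthest corner is
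$$\sum(|j_i|+\tfrac12)^2\ge\tfrac k4+2\sum|j_i|>\tfrac{5k}4 .$$
Hence $N>\omega_k(5k/4)^{k/2}=(5\pi e/2)^{k/2}/\gamma_k$, and $\gamma_k\le2\sqrt k$. ∎

## Appendix B: Proof of Theorem 4.2

Throughout this appendix $k$ is sufficiently large, and constants implied by $O(\cdot)$ are absolute. Put
$$\delta=3/\sqrt k,\qquad\epsilon=(\log k)/\sqrt k,\qquad\rho=(s^2-\psi^2/s^2)^{1/2}=1.11\ldots .$$

### B.1. Choice of Lattice

We use Theorem 1.2 of Ordentlich, Regev and Weiss (2023), which states the following. Let $k>25$ and $\eta,\zeta\in(0,1)$, and let $\mathcal K\subset\mathbb R^k$ be a convex body with $|\mathcal K|\ge2^{66}(\eta\zeta)^{-6.5}k^3$. Draw a lattice of covolume 1 from the Haar–Siegel measure. Then, with probability greater than $1-\zeta$, every translate of $\mathcal K$ contains between $(1-\eta)|\mathcal K|$ and $(1+\eta)|\mathcal K|$ lattice points.

**Lemma B.1.** *There is a lattice $\Lambda$ of covolume $\omega_kk^{-4}$ with the following properties.*

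*(i) Its Voronoi cell $V$ lies in $B(0,1)$, and its nonzero vectors are longer than $k^{-4}$.*

*(ii) For $r\in\{1,\rho\}$, every point $c$ and every unit vector $u$, at least $r^k$ points $z\in\Lambda$ satisfy*
$$r-\delta\le\|z-c\|\le r,\qquad|\langle z-c,u\rangle|\le\delta .$$

*Proof.* For $r\in\{1,\rho\}$ put $r'=(r^2-\delta^2)^{1/2}$. Then
$$(r'/r)^k\to\exp\{-9/(2r^2)\}\in(0,\tfrac1{20}).$$
Balls of each of the four radii $r,r'$ therefore have volume at least a constant multiple of $k^4$ times the prescribed covolume. Rescale, and apply the cited theorem to each ball with $\eta=\frac12$ and $\zeta=\frac15$. We obtain one lattice such that every ball whose radius $\ell$ is one of these four contains between $\frac12k^4\ell^k$ and $\frac32k^4\ell^k$ lattice points.

Every unit ball contains a lattice point, so $V\subset B(0,1)$. A nonzero lattice vector of length at most $k^{-4}$ would have $2k^4+1$ multiples in $B(0,1)$, which is too many. This proves (i).

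For (ii), remove from $B(c,r)$ the three balls $B(c,r')$ and $B(c\pm\delta u,r')$. At least $(\frac12-\frac9{40})k^4r^k\ge r^k$ lattice points remain. Each has $\|z-c\|>r'\ge r-\delta$. None has $\pm\langle z-c,u\rangle\ge\delta$, since that would imply $\|z-c\mp\delta u\|^2\le r^2-\delta^2$. ∎

### B.2. Proof of Part (a)

Given $x$ and $u$, apply Lemma B.1(ii) with $r=1$ and $c=x+(1+2\delta)u$. This gives a lattice point $z$ with
$$1+\delta\le\langle z-x,u\rangle\le1+3\delta,$$
and the component of $z-x$ perpendicular to $u$ has length at most 1. Thus $\|z-x\|\le\sqrt2+3\delta$.

Since $V\subset B(0,1)$, every $t\in z+V$ satisfies $\langle t-x,u\rangle\ge\delta$ and $\|t-x\|\le1+\sqrt2+3\delta$. By Lemma 2.1(b) the tiling is admissible for this radius. Its cost is
$$k^4(1+\sqrt2+3\delta)^k\le(1+\sqrt2)^k\exp\{O(\sqrt k)\}.\qquad∎$$

### B.3. Proof of Part (b)

*Step 1: Middle slices are thin.* Since $V=-V$, the middle slice of $V$ for the direction $a$ is $V_a=\{t\in V:|\langle t,a\rangle|\le\tau\}$ for some $\tau=\tau(a)\in(0,1)$. The upper slice has volume $\omega_k/(3k^4)$ and lies in $B(\tau a,\sqrt{1-\tau^2})$. Hence $(3k^4)^{-1}\le e^{-k\tau^2/2}$, which gives $\tau\le\epsilon$. For every $a$, therefore,
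$$V_a\subset\{t:\|t\|\le1,\ |\langle t,a\rangle|\le\epsilon\}. \tag{B.1}$$

*Step 2: The favourable tilt.* In $\mathbb R^3$ define
$$a_0=(1,0,0),\qquad u_0=s^{-1}(\psi^{-2},\psi,0),\qquad y_0=(\psi^{-2},\psi^{-1},s/\psi).$$
By (A.4) and the identities preceding it,
$$\|u_0\|=1,\qquad\|y_0\|=s,\qquad\langle y_0,u_0\rangle=\psi/s,\qquad\det(a_0,u_0,y_0)=1 .$$
Thus $y_0=(\psi/s)u_0+\rho w_0$ for a unit vector $w_0\perp u_0$. Put $\xi_0=(\langle a_0,u_0\rangle,\langle a_0,w_0\rangle)$. The determinant equals $\rho$ times the distance from $a_0$ to the span of $u_0$ and $w_0$, so
$$1-\|\xi_0\|^2=\rho^{-2}. \tag{B.2}$$

Now let $u,w$ be orthonormal in $\mathbb R^k$, and put $y=(\psi/s)u+\rho w$, so that $\|y\|=s$. Call a unit vector $a$ *favourable for $(u,w)$* if $(\langle a,u\rangle,\langle a,w\rangle)$ is within $\epsilon$ of $\xi_0$. In that case
$$\langle a,u\rangle=\psi^{-2}/s+O(\epsilon),\qquad\langle a,y\rangle=\psi^{-2}+O(\epsilon).$$
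Because $s^2=\psi^2+\psi^{-4}$, the components of $u$ and $y$ perpendicular to $a$ have lengths $\psi/s+O(\epsilon)$ and $\psi+O(\epsilon)$. By (B.1), every $t\in V_a$ then has $|\langle t,u\rangle|\le\psi/s+O(\epsilon)$ and $|\langle t,y\rangle|\le\psi+O(\epsilon)$. Consequently
$$\langle y+t,u\rangle\ge-O(\epsilon),\qquad\|y+t\|^2\le s^2+2\psi+1+O(\epsilon)=R_*^2+O(\epsilon). \tag{B.3}$$

*Step 3: Probability of a favourable tilt.* If $a$ has law $\sigma$, then $\xi=(\langle a,u\rangle,\langle a,w\rangle)$ has density
$$\frac{k-2}{2\pi}\,(1-\|\xi\|^2)^{(k-4)/2}$$
on the unit disc. The $\epsilon$-disc about $\xi_0$ contains a disc of radius $\epsilon/4$ on which $\|\xi\|\le\|\xi_0\|-\epsilon/2$. By (B.2), $\rho^2\|\xi_0\|=\rho(\rho^2-1)^{1/2}>\frac12$. On the smaller disc, therefore,
$$1-\|\xi\|^2\ge\rho^{-2}+\|\xi_0\|\epsilon-\epsilon^2/4\ge\rho^{-2}e^{\epsilon/3}.$$
So $a$ is favourable with probability at least
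$$\frac{(k-2)\epsilon^2}{32}\,\rho^{-k}e^{(k-4)\epsilon/6}\ge\rho^{-k}e^{\sqrt k}. \tag{B.4}$$

*Step 4: One half-ball.* Let $M=3k^4$. Choose a direction with law $\sigma$ independently for each coset of $M\Lambda$ in $\Lambda$, and let $a_z$ be the direction of the coset containing $z$. Rule 3 then produces an $M\Lambda$-periodic tiling.

Fix $x$ and $u$, and apply Lemma B.1(ii) with $r=\rho$ and $c=x+(\psi/s)u$. We obtain at least $\rho^k$ lattice points of the form
$$z=x+(\psi/s)u+\rho w_z+O(\delta),\qquad w_z\perp u,\quad\|w_z\|=1 .$$
Their mutual distances are at most $2\rho<3$, whereas nonzero vectors of $M\Lambda$ are longer than 3. They therefore lie in different cosets, and their directions $a_z$ are independent.

By (B.4), the probability that no $a_z$ is favourable for its pair $(u,w_z)$ is at most $\exp(-e^{\sqrt k})$. If some $a_z$ is favourable, then (B.3) and $\delta\le\epsilon$ show that all points $t$ of the tile $z+V_{a_z}$ satisfy
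$$\langle t-x,u\rangle\ge-C_1\epsilon,\qquad\|t-x\|\le R_*+C_1\epsilon, \tag{B.5}$$
where $C_1$ is an absolute constant.

*Step 5: All half-balls.* Take $\epsilon$-nets of $B(0,M)$ and of the unit sphere, of sizes at most $(3M/\epsilon)^k$ and $(3/\epsilon)^k$. They give $\exp\{O(k\log k)\}$ pairs $(x,u)$, and each pair fails with probability at most $\exp(-e^{\sqrt k})$. Hence some choice of directions provides a tile satisfying (B.5) for every one of these pairs. Fix such a choice.

The ball $B(0,M)$ contains the fundamental domain $MV$ of $M\Lambda$. By periodicity and approximation, every pair $(x,u)$ therefore has a tile satisfying (B.5), with a larger absolute constant $C_2$ in place of $C_1$.

Apply this to the pair $(x+(C_2+1)\epsilon u,\,u)$. We obtain a tile on which
$$\langle t-x,u\rangle\ge\epsilon,\qquad\|t-x\|\le R_*+(2C_2+1)\epsilon .$$
By Lemma 2.1(b), the tiling is admissible for the radius on the right. Each tile has volume $\omega_k/(3k^4)$, so
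$$N=3k^4\{R_*+O(\epsilon)\}^k\le R_*^k\exp\{O(\sqrt k\,\log k)\}.\qquad∎$$
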